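\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\pen}{\mathfrak{p}}
\newcommand{\pl}{\underline{p}}
\newcommand{\plol}{p_{\mathrm{lolc}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\av}{\overline{\varphi}}

\title{Sharp limits of single-period equilibrium analysis\\ for coupled carbon and electricity markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bossy, Ma\"izi and Pourtallier couple a carbon auction with one delivery period of an electricity market, in which share-maximizing producers have dominant strategies and unique equilibrium sales. We determine how much of this survives when allowances can be spread over $T$ simultaneously traded periods. We fix the auction outcome and consider single-unit producers whose covered and penalized costs are all distinct. Pure equilibria are guaranteed exactly when no two cost intervals cross. For identical periods, the largest fraction of the predicted sales that producers can lose is exactly $(1-1/T)^T$ in the worst mixed equilibrium, and exactly $\lfloor T^2/4\rfloor/T^2$ in the best one. For periods with different demands, the sharp worst-equilibrium constant is $1/2$, provided no producer holds more allowances than its predicted emissions.

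\medskip
AMS Subject Classifications 91A80, 91B26.
\end{abstract}

\section{Introduction}

This paper measures how far the equilibrium analysis of coupled carbon and electricity markets can be carried beyond a single delivery period.

We work in the model of Bossy, Ma\"izi and Pourtallier \cite{BMP,BMP13}. Producers buy allowances at an auction, pay a penalty on uncovered emissions, and maximize their electricity sales without offering below cost. Once the auction has cleared, offering at marginal cost is a dominant strategy, and all equilibria give the same sales \cite[Proposition 3.2]{BMP}. This uniqueness is what allows those authors to attach market shares and emissions to each auction outcome.

Their two markets cover one and the same period. In practice an allowance can be used in any of several periods, so a producer must also decide which of its offers to cover. We study this decision for $T$ periods that are traded at the same time, as in a day-ahead market. One might expect nothing to change when the periods are identical, as when an hour of constant demand is traded in four quarters. We show that this is false, and we find the exact size of the error.

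We take the auction outcome as given, as in \cite[Section 3.1]{BMP}. Each producer has one unit, and hence two costs, with and without an allowance. We assume that all these costs are distinct. Pure equilibria exist for all capacities, holdings and demands if and only if the producers' cost intervals are pairwise nested or disjoint. Otherwise they can fail to exist with two identical periods.

We then turn to mixed equilibria. The \emph{displacement} of an equilibrium is the fraction of the sales predicted by the single-period model that the producers concerned fail to make. For identical periods, its largest value over all markets is
\[
\frac{\lfloor T^2/4\rfloor}{T^2}\ \text{ for the best equilibrium},
\qquad
\Bigl(1-\frac1T\Bigr)^{T}\ \text{ for the worst equilibrium}.
\]
Both numbers vanish at $T=1$, in agreement with \cite{BMP}. Both equal $1/4$ at $T=2$, and they tend to $1/4$ and $1/\mathrm e$. Thus no equilibrium selection can recover the single-period shares, although more than $63\%$ of the predicted sales are always made. When demand varies between periods and no producer holds more allowances than its predicted emissions, the worst-equilibrium constant is $1/2$.

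To our knowledge the model of \cite{BMP} has not been analyzed over several periods. Multi-period oligopoly models with limited energy or with emission costs, such as \cite{Bushnell,Ludkovski}, concern profit maximization. The closest quantitative results are the factor $2$ bounds on total welfare for valid utility games \cite{Vetta} and ordered budget games \cite{DRS}, and the $1-1/\mathrm e$ bound for covering games \cite{Gairing}. Our setting differs in two ways. The penalty lets a producer sell without allowances, which makes its sales a non-concave function of its coverage. Also, the gain of one producer does not offset the loss of another in the displacement, which can be positive even when total sales are constant.

We borrow several ideas. Our duopoly reduces to the classical attack and defense game \cite{GW,Dresher}. The bound $1/2$ adapts the argument of \cite{Vetta,DRS}. The bound $(1-1/T)^T$ weights the players' equilibrium inequalities, in the primal-dual spirit of \cite{NR}, with the geometric weights familiar from greedy covering \cite{NWF}. Its main new ingredient is a potential function that handles divisible holdings of arbitrary sizes together with penalized production.

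Section \ref{sec:model} gives the market rules. Section \ref{sec:pure} treats pure equilibria, Section \ref{sec:flat} identical periods, and Section \ref{sec:var} variable demand. Section \ref{sec:auction} gives an example in which the auction is played as well. The longer proofs are in the Appendix.

\section{Coupling mechanism with several periods}\label{sec:model}

We write $\wedge$ and $\vee$ for minimum and maximum. Producer $j\in\{1,\dots,J\}$ operates one unit, with marginal cost $c_j>0$, emission rate $e_j>0$ and capacity $\kappa_j>0$ per period.

\subsection{Electricity market}

\begin{assumption}{\bf On the demand.}
In each period $t\in\{1,\dots,T\}$, the demand $D_t:\mathbb R^+\to\mathbb R^+$ is non-increasing and left continuous, with $D_t(0)>0$.
\end{assumption}

Each period is cleared by the rule of \cite{BMP}, which we recall without the index $t$. Prices lie in $[0,\plol]$, where $\plol$ exceeds all costs, penalties included. Producer $j$ submits a non-decreasing, right-continuous offer function $O_j$ with values in $[0,\kappa_j]$ and $O_j(0)=0$. Put $O=\sum_jO_j$, $O_{-j}=O-O_j$ and
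\[
\pl=\inf\{p>0;\ O(p)>D(p)\},\qquad \inf\emptyset=\plol .
\]
The traded volume is $D(\pl)\wedge O(\pl)$. Offers below $\pl$ are accepted in full, and offers at $\pl$ share the remainder pro rata. So $j$ sells between $O_j(\pl^-)$ and $O_j(\pl)$.

\begin{lemma}\label{lem:clear}
(i) The traded volume is $\max_p\bigl(D(p)\wedge O(p)\bigr)$.

(ii) For every $p$, producer $j$ sells at least $O_j(p)\wedge(D(p)-O_{-j}(p))^+$.
\end{lemma}

\begin{proof}
If $p<\pl$, the left continuity of $D$ gives $O(p)\le O(\pl^-)\le D(\pl)\wedge O(\pl)$. If $p>\pl$, the right continuity of $O$ gives $D(p)\le D(\pl)\wedge O(\pl)$. This proves (i). If $p<\pl$, producer $j$ sells at least $O_j(p)$. If $p\ge\pl$, its rivals sell at most $O_{-j}(p)$, and (ii) follows from (i).
\end{proof}

\subsection{Carbon market}\label{sec:carbon}

A quantity $\Omega$ of allowances, valid in all $T$ periods, is auctioned. Uncovered emissions are penalized at the rate $\pen$. Producer $j$ bids a function $A_j:[0,\pen]\to[0,Te_j\kappa_j]$, and the carbon price is
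\[
\tau=\sup\Bigl\{\tau';\ \sum\nolimits_jA_j(\tau')>\Omega\Bigr\},\qquad\sup\emptyset=0 .
\]
Producer $j$ receives $\delta_j\le Te_j\kappa_j$ allowances. We allow any rationing rule that distributes at most $\Omega$ and that serves constant bids in full when $\tau<\pen$. Until Section \ref{sec:auction}, only the outcome $(\tau,\delta)$ matters.

\subsection{Coupling the two markets}

The \emph{covered cost}, the \emph{penalized cost} and the average covered capacity of $j$ are
\[
a_j=c_j+e_j\tau,\qquad b_j=c_j+e_j\pen,\qquad \beta_j=\frac{\delta_j}{Te_j}\le\kappa_j .
\]
The no-loss constraint forbids offers below $a_j$, and requires allowances for all offers below $b_j$.

\begin{definition}[Admissible strategies]
An electricity strategy of $j$ is a family of offer functions $(O_{jt})_{t\le T}$ such that
\[
O_{jt}=0\ \text{ on }[0,a_j)\ \text{ for all }t,\qquad \sum\nolimits_tO_{jt}(b_j^-)\le T\beta_j .
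\]
Its \emph{schedule} is the vector $x_j=(O_{jt}(b_j^-))_{t\le T}$. The payoff of $j$ is its average sale per period.
\end{definition}

For $T=1$ this is the game of \cite{BMP}. The largest offers with a given schedule $x_j$ consist, in period $t$, of a \emph{covered block} of size $x_{jt}$ at price $a_j$ and a \emph{penalized block} of size $\kappa_j-x_{jt}$ at price $b_j$. We call them the \emph{marginal cost offers} of $x_j$. The schedule $x_{jt}\equiv\beta_j$ is called \emph{flat}.

\section{Nash equilibrium analysis}

Except in Section \ref{sec:auction}, the outcome $(\tau,\delta)$ is fixed and satisfies the following assumption.

\begin{assumption}{\bf On the costs.}\label{ass:costs}
The $2J$ numbers $a_j,b_j$ are distinct.
\end{assumption}

An \emph{equilibrium} is a Nash equilibrium of the electricity game, in pure or mixed strategies. Mixed strategies are taken with respect to the $\sigma$-field generated by the values $O_{jt}(p)$. We denote the expected payoff of $j$ by $u_j$. The symbol $\Eb$ stands for expectation combined with the average over $t$.

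\subsection{Pure equilibria on the power market}\label{sec:pure}

Suppose that all producers make the marginal cost offers of a profile of schedules $x$. In each period, the \emph{merit order} lists the offered quantities by increasing price. The accepted offers form an initial segment of this list, so Lemma \ref{lem:clear}(i) gives:
\begin{equation}\label{eq:M}
\text{an initial segment of size $z$, with prices at most $p$, sells at least $z\wedge D_t(p)$.}
\end{equation}
A block of size $z$ at price $p$ sells $z\wedge(D_t(p)-O_t(p^-))^+$. Adding up its two blocks, producer $j$ sells
\begin{equation}\label{eq:sales}
\varphi_{jt}(x)=(x_{jt}\wedge R_{jt})\vee r_{jt},
\end{equation}
where
\[
R_{jt}=\bigl(D_t(a_j)-O_{-j,t}(a_j)\bigr)^+,\qquad
r_{jt}=\kappa_j\wedge\bigl(D_t(b_j)-O_{-j,t}(b_j)\bigr)^+\le R_{jt}.
\]
The first $r_{jt}$ units of coverage bring no extra sales, because these units would be sold under the penalty anyway. A producer may therefore gain by concentrating its allowances in a few periods.

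The \emph{schedule game} is the game in which producers choose schedules and receive $\av_j=\frac1T\sum_t\varphi_{jt}$. It has compact strategy sets and continuous payoffs. Every such game has a mixed Nash equilibrium \cite{Glicksberg}.

\begin{lemma}\label{lem:red}
(i) The marginal cost offers of a Nash equilibrium of the schedule game form an equilibrium.

(ii) The schedules of any equilibrium form a Nash equilibrium of the schedule game, with the same payoffs.
\end{lemma}

\begin{proof}
Take any admissible offers, with schedules $x$. They are at most the marginal cost offers of $x$. By Lemma \ref{lem:clear}(i), the payoffs add up to at most $\sum_i\av_i(x)$. By Lemma \ref{lem:clear}(ii) at $p=a_i$ and $p=b_i$, a producer $i$ that makes marginal cost offers receives at least $\av_i(x)$. Hence, if all rivals of $j$ make marginal cost offers, $j$ receives at most $\av_j(x)$. This proves (i).

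In an equilibrium with random schedules $x$, the same two facts give
\[
u_j\ge\sup_{x_j'}\E\,\av_j(x_j',x_{-j})\ge\E\,\av_j(x),\qquad \sum_ju_j\le\sum_j\E\,\av_j(x).
\]
All these inequalities are therefore equalities, which proves (ii).
\end{proof}

We may thus work in the schedule game. Producers $i$ and $j$ are said to \emph{cross} if $a_i<a_j<b_i<b_j$.

\begin{lemma}[The crossing duopoly]\label{lem:duo}
Let $J=2$, $a_1<a_2<b_1<b_2$, $\kappa_1=\kappa_2=1$ and $D_t\equiv1$. Let $\beta_1=n/T$ and $\beta_2=1-n/T$, for an integer $0<n<T$.

(i) Flat schedules give the payoffs $(\beta_1,\beta_2)$, whereas every equilibrium gives $(1-\beta_2^2,\ \beta_2^2)$.

(ii) At every profile of pure schedules, some producer can gain at least $\beta_1\beta_2/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:sales}, $\varphi_{2t}=x_{2t}\wedge(1-x_{1t})$ and $\varphi_{1t}=1-\varphi_{2t}$. If Producer 1 fully covers $n$ periods chosen uniformly at random, Producer 2 receives at most $(1-\beta_1)\beta_2=\beta_2^2$. With its flat schedule, Producer 2 sells at least $\beta_2(1-x_{1t})$ in period $t$, and so receives at least $\beta_2^2$. This proves (i).

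Against a pure schedule of Producer 2, one of the above choices of $n$ periods gives Producer 1 at least $1-\beta_2^2$. Against a pure schedule $x_1$, Producer 2 obtains $\beta_2$ by placing all its allowances with $x_{2t}\le1-x_{1t}$. These two payoffs add up to $1+\beta_1\beta_2$, while the current payoffs add up to $1$.
\end{proof}

\begin{proposition}\label{prop:pure}
Fix costs satisfying Assumption \ref{ass:costs}.

(i) If no two producers cross, a pure equilibrium exists for all $T$ and all capacities, holdings and demands.

(ii) If two producers cross, there are capacities and holdings for which the game with $T=2$ and $D_1=D_2\equiv1$ has no pure equilibrium.
\end{proposition}

\begin{proof}
By \eqref{eq:sales}, the payoff of $j$ depends on a rival's schedule $x_i$ only if $a_j$ or $b_j$ lies in $(a_i,b_i)$. Without crossings, this forces $a_i<a_j<b_j<b_i$. Let the producers choose best responses one after another, by increasing covered cost. No choice affects an earlier producer, which proves (i).

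For (ii), give the crossing pair the data of Lemma \ref{lem:duo} with $T=2$ and $n=1$. Give the other producers, if any, a total capacity $\eta<1/16$. By \eqref{eq:sales}, their presence changes each payoff of the pair by at most $\eta$. Some producer can thus always gain at least $1/8-2\eta>0$.
\end{proof}

\subsection{Market shares with identical periods}\label{sec:flat}

In this section $T\ge2$ and $D_t=D$ for all $t$. Let $q_j$ be the sale of $j$ in the \emph{flat dispatch}, that is, when all schedules are flat. This is its unique equilibrium sale in the single-period game of \cite{BMP} with demand $D$ and holdings $\delta/T$. We assume $Q=\sum_jq_j>0$.

\begin{definition}[Displacement]\label{def:L}
The displacement of an equilibrium is $L=\frac1Q\sum_j(q_j-u_j)^+$.
\end{definition}

When total sales are unchanged, $L$ is the total variation distance between predicted and actual market shares.

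For the upper bounds we rescale quantities so that $Q=1$. Let $\theta$ be the highest price of a block with positive sales in the flat dispatch. All cheaper blocks are sold in full in that dispatch, and
\begin{equation}\label{eq:theta}
D(p)\ge1\quad\text{for } p\le\theta .
\end{equation}

\subsubsection*{The best equilibrium}

\begin{proposition}\label{prop:best}
Consider $T\ge2$ identical periods, under Assumption \ref{ass:costs}.

(i) Every market has an equilibrium with $L\le\lfloor T^2/4\rfloor/T^2$.

(ii) There is a duopoly in which every equilibrium has $L=\lfloor T^2/4\rfloor/T^2$.
\end{proposition}

Point (ii) is Lemma \ref{lem:duo} with $n=\lfloor T/2\rfloor$, since there $L=\beta_2-\beta_2^2=n(T-n)/T^2$. Point (i) is proved in Appendix \ref{app:best}.

\subsubsection*{The worst equilibrium}

\begin{proposition}\label{prop:worst}
Consider $T\ge2$ identical periods, under Assumption \ref{ass:costs}.

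(i) Every equilibrium of every market has $L\le(1-1/T)^T$.

(ii) There is a market with $T$ producers that has an equilibrium with $L=(1-1/T)^T$.
\end{proposition}

The proof uses an inequality that concerns one period at a time. Put
\[
\lambda(\xi)=\Bigl(1-\frac1T\Bigr)^{T-1-\lfloor T\xi\rfloor}\quad\text{for }-\tfrac1T\le\xi<1,
\qquad
\gamma=\int_0^1\lambda=1-\Bigl(1-\frac1T\Bigr)^T .
\]

\begin{lemma}\label{lem:key}
Let $n\ge0$, $q_1,\dots,q_n>0$ and $K\ge0$, with $\sum_jq_j+K=1$. Let $y_j=q_1+\dots+q_j$, and let $\lambda_j$ be the mean of $\lambda$ on $[y_{j-1},y_j]$. Take $w_j\in[0,Tq_j]$ for $j\le n$ and $z_1,\dots,z_{n+1}\ge0$. Set
\[
Z=\sum_{j\le n+1}z_j,\qquad F_j=\sum_{i<j}w_i+\sum_{i\le j}z_i .
\]
Assume that either $F_{n+1}=1$, or $F_{n+1}<1$ and $Z\ge K$. Then
\[
Z+\sum_{j\le n}\Bigl[(1-\lambda_j)\,w_j+\lambda_j\bigl(q_j\wedge(1-F_j)\bigr)\Bigr]\ \ge\ \gamma .
\]
\end{lemma}

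The lemma is proved in Appendix \ref{app:key}.

\begin{proof}[Proof of Proposition \ref{prop:worst}]
(i) Fix an equilibrium and put $m_j=q_j\wedge u_j$, so that $1-L=\sum_jm_j$. Let
\[
U=\{j;\ b_j\le\theta\text{ and }u_j\le q_j\},\qquad K=\sum_{j\in U}q_j .
\]
Let $V$ be the set of the other producers with $q_j>0$. Number them $1,\dots,n$ by increasing covered cost. They all have $a_j\le\theta$.

Fix a period $t$ and a realization of the schedules. List by increasing price both blocks of every member of $U$, together with the covered block of every $j\in V$ with $a_j<\theta$. This list contains every non-empty block cheaper than $\theta$. Indeed, $b_j<\theta$ implies $q_j=\kappa_j$, hence $j\in U$. If $q_j=0$ and $a_j<\theta$, then $\beta_j=0$. The list is therefore an initial segment of the merit order, with prices at most $\theta$.

Retain the initial part of the list of total size $1$, or the whole list if it is smaller. By \eqref{eq:M} and \eqref{eq:theta}, everything retained is sold. Let $w_j$ be the quantity retained from $j\in V$. Let $z_j$ be the quantity retained from $U$ at prices between $a_{j-1}$ and $a_j$, the outer limits being $0$ for $j=1$ and $\infty$ for $j=n+1$.

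If $j\in V$ has $a_j<\theta$, then $\beta_j\le q_j$, and so $w_j\le x_{jt}\le Tq_j$. If $a_j=\theta$, then $w_j=0$. If $F_{n+1}<1$, the whole list is retained and $Z=\sum_U\kappa_j\ge K$. Hence Lemma \ref{lem:key} applies. Moreover $F_j=O_{-j,t}(a_j)\wedge1$ for $j\in V$.

We claim that
\begin{equation}\label{eq:three}
\sum_{j\in U}m_j\ge\Eb Z,\qquad\text{and for }j\in V,\qquad m_j\ge\Eb w_j,\qquad m_j\ge\Eb\bigl[q_j\wedge(1-F_j)\bigr].
\end{equation}
The first inequality holds because $m_j=u_j$ on $U$. For the second, $\Eb w_j\le u_j$, and either $w_j=0$ or $\Eb w_j\le\beta_j\le q_j$. The third is clear if $u_j>q_j$. Otherwise $b_j>\theta$, because $j\notin U$, and thus $q_j\le\beta_j$. By deviating to its flat schedule, $j$ then sells at least $\beta_j\wedge R_{jt}\ge q_j\wedge(1-F_j)$ in period $t$. The equilibrium condition gives the third inequality.

Weight the last two inequalities of \eqref{eq:three} by $1-\lambda_j$ and $\lambda_j$, sum over $V$, and add the first. Lemma \ref{lem:key} yields $\sum_jm_j\ge\gamma$, as required.

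\medskip
(ii) For $j=1,\dots,T$, take $\kappa_j=1$, $\beta_j=1/T$, $c_j=j^2/2$ and $e_j=T+1-j$. Let $\tau=1$ and $\pen=2T^2$. Let $D$ equal $1$ on $[0,2T^2]$ and $0$ beyond. Then
\[
a_1<\dots<a_T<2T^2<b_T<\dots<b_1,
\]
so $r_{jt}=0$ and $q_j=1/T$. Let each producer fully cover one period, chosen uniformly and independently. Then $R_{jt}$ equals $1$ with probability $(1-1/T)^{j-1}$, and $0$ otherwise. By \eqref{eq:sales}, every schedule that uses all the allowances of $j$ is a best response. We obtain an equilibrium with $u_j=\frac1T(1-1/T)^{j-1}\le q_j$, and $L=1-\gamma$.
\end{proof}

The proof of (i) does not use independence. It applies to every coarse correlated equilibrium of the schedule game.

\begin{remark}\label{rem:design}
The design assumption \cite[Assumption 3.8]{BMP} improves neither constant. Let $\mathcal W(\tau')$ be the emissions per period under a carbon tax $\tau'$. Let $\overline{\mathcal W}(\tau')$ be the sum of $e_j\kappa_j$ over the producers that run under this tax. The assumption requires that
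\[
\overline{\mathcal W}(\pen)<\Omega/T<\mathcal W(0),
\]
and that each producer runs under some tax in $[0,\pen]$. Take $\Omega=\sum_j\delta_j$. In the last example the inequalities read $0<(T+1)/2<T$, and $j$ runs under the tax $j$. In the crossing duopoly, choose $(c_1,e_1)=(2,1)$, $(c_2,e_2)=(1,2)$, $\tau=2$ and $\pen=5$. The inequalities read $1<2-n/T<2$. Producer 1 runs under the tax $5$, and Producer 2 under the tax $0$.
\end{remark}

\subsubsection*{Emissions}

The single-period model predicts total emissions $T\sum_je_jq_j$. The expected emissions in an equilibrium are $T\sum_je_ju_j$.

\begin{corollary}
Consider $T\ge2$ identical periods, under Assumption \ref{ass:costs}, and let $\varepsilon>0$.

(i) In every equilibrium, $u_j\ge q_j/T$ for all $j$. Expected emissions are thus at least $1/T$ times the prediction.

(ii) In some duopoly, every equilibrium has expected emissions below $1/T+\varepsilon$ times the prediction.

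(iii) In some duopoly the prediction equals $\sum_j\delta_j$, and every equilibrium has expected emissions above $(2-1/T-\varepsilon)\sum_j\delta_j$.
\end{corollary}

\begin{proof}
Let $O^0$ denote the offers of the flat dispatch. By \eqref{eq:sales}, $q_j=O^0_j(p)\wedge(D(p)-O^0_{-j}(p))^+$ for some $p\in\{a_j,b_j\}$. Whatever the rivals do, the average of $O_{-j,t}(p)$ over $t$ is at most $O^0_{-j}(p)$. By Lemma \ref{lem:clear}(ii), the flat schedule of $j$ sells at least $q_j$ in some period. This proves (i).

A crossing duopoly exists for all $e_1,e_2$: choose $a_2-a_1$ strictly between $(e_1-e_2)^+(\pen-\tau)$ and $e_1(\pen-\tau)$. In Lemma \ref{lem:duo} we have $q_j=\beta_j$, $u_1/q_1=2-\beta_1$ and $u_2/q_2=\beta_2$. For (ii), take $n=T-1$ and $e_1/e_2$ small. For (iii), take $n=1$ and $e_2/e_1$ small.
\end{proof}

The duopoly in (iii) does not satisfy the design assumption of Remark \ref{rem:design}.

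\subsection{Market shares with variable demand}\label{sec:var}

Now let the $D_t$ be arbitrary. To apply the single-period model, one must first tie each allowance to a period. This amounts to choosing reference schedules $x^0$ with $\sum_tx^0_{jt}=T\beta_j$. We put $q_j=\av_j(x^0)$, assume $Q>0$, and keep Definition \ref{def:L}.

\begin{assumption}{\bf On the reference.}\label{ass:ref}
No producer holds more allowances than its reference emissions: $\beta_j\le q_j$ for all $j$.
\end{assumption}

\begin{proposition}\label{prop:var}
Let $T\ge2$. Among markets and references satisfying Assumptions \ref{ass:costs} and \ref{ass:ref}:

(i) every equilibrium has $L\le1/2$;

(ii) some duopoly has a pure equilibrium with $L=1/2$;

(iii) in some duopoly, every equilibrium has $L\ge(T-2)/(2T-2)$.
\end{proposition}

\begin{proof}
Point (i) is proved in Appendix \ref{app:var}. In both examples we take $a_1<a_2<b_1<b_2$.

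(ii) Let $\kappa_j=1$ and $\beta_j=1/T$. Demand equals $1$ up to the price $a_2$ in period 2, and up to the price $a_1$ in the other periods. It vanishes beyond these prices. In the reference, Producer $j$ covers period $j$, so $q_j=1/T$. If both cover period 2, then Producer 1 sells the most it can, and Producer 2 cannot sell in any period. This is an equilibrium with $L=1/2$.

(iii) Let $\kappa_1=T-1$, $\kappa_2=1$ and $\beta_1=\beta_2=1-1/T$. Let $D_t\equiv1$ for $t<T$ and $D_T\equiv T-1$. In the reference, Producer 1 covers the last period and Producer 2 covers the others. Each then sells $T-1$ in total. In the schedule game, total sales are always $2T-2$. By covering one unit in each period $t<T$, Producer 1 holds the total sales of Producer 2 to at most $1$. Producer 2 therefore loses at least $T-2$ in every equilibrium.
\end{proof}

\subsection{An example including the auction}\label{sec:auction}

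A displacement of $1/4$ can also occur when the producers choose their bids. A strategy is now a bid $A_j$, together with an admissible electricity strategy for each value of $(\tau,\delta_j)$.

\begin{proposition}\label{prop:coupled}
Let $(c_1,e_1,\kappa_1)=(1,2,1)$, $(c_2,e_2,\kappa_2)=(2,1,\frac12)$, $\pen=2$, $D_t\equiv1$ and $\Omega=3T/2$. Take any auction rule as in Section \ref{sec:carbon}. For $T=1$ and for even $T$, the coupled game has a pure Nash equilibrium. Moreover:

(i) for $T=1$, every Nash equilibrium has payoffs $(\frac12,\frac12)$ and expected emissions $\Omega$;

(ii) for even $T$, every Nash equilibrium has payoffs $(\frac34,\frac14)$ and expected emissions $\frac76\Omega$.
\end{proposition}

\begin{proof}
Here $b_1=5$ and $b_2=4$. Put $v=\frac12$ for $T=1$ and $v=\frac34$ for even $T$.

Let Producer 1 bid the constant $T$. Since $A_2\le T/2$, we get $\tau=0$ and $\beta_1=\frac12$. With marginal cost offers, it sells at least $\frac12$ in every period, and $1$ in a fully covered period. For even $T$ it can fully cover half of the periods. So it secures $v$.

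Let Producer 2 bid the constant $T/2$ and always offer its whole capacity at price $4$. If $\tau<\pen$, then $\delta_1\le T$ and $\sum_tO_{1t}(4)\le T/2$. If $\tau=\pen$, then $O_{1t}(4)=0$. By Lemma \ref{lem:clear}(ii), Producer 2 sells at least
\[
\tfrac12\wedge\bigl(1-O_{1t}(4)\bigr)\ \ge\ \tfrac12\bigl(1-O_{1t}(4)\bigr)
\]
in period $t$. The left side for $T=1$, and the right side for even $T$, show that it secures $1-v$.

The payoffs add up to at most $1$. Hence these strategies form a Nash equilibrium, and every Nash equilibrium gives $(v,1-v)$. Expected emissions are $T(1+v)$.
\end{proof}

This market lies outside the design assumption of Remark \ref{rem:design}, since $\overline{\mathcal W}(\pen)=5/2$.

\section{Conclusion}

The dominant strategies and the market shares of \cite{BMP} depend on there being a single delivery period. Two identical periods are enough to remove all pure equilibria and to move a quarter of the market in every mixed one. For a fixed auction outcome and single-unit producers with distinct costs, Propositions \ref{prop:best} and \ref{prop:worst} give the exact extent of this error for every number of identical periods.

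We have not treated tied costs, portfolios of units, or periods that are traded one after another. Apart from Proposition \ref{prop:coupled}, we have also not determined which auction outcomes arise in equilibria of the multi-period coupled game.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:best}(i)}\label{app:best}

\noindent{\bf A. We may assume that $\kappa_j\le D(a_j)$ for all $j$.}
Replace $\kappa_j$, $\beta_j$ and $x_{jt}$ by their minima with $D(a_j)$. Schedules are mapped to schedules of the truncated market. No sale changes, by \eqref{eq:sales}, because demand is at most $D(a_j)$ at every price at which $j$ offers. An equilibrium of the truncated schedule game is thus an equilibrium of the original one, with the same displacement. Producers left with no capacity are discarded. We define $\theta$ after this reduction.

\medskip\noindent{\bf B. We construct the equilibrium.}
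Let $r_j^0$ be the value of $r_{jt}$ in the flat dispatch. Suppose first that all $r_j^0$ vanish. Against flat rivals, each payoff is then a concave symmetric function of the producer's own schedule, and is non-decreasing. The flat profile is an equilibrium with $L=0$.

Otherwise, let $k$ have the largest $b_k$ among the producers with $r_k^0>0$. Give the flat schedule to every $j$ with $b_j>b_k$. Let the other producers play the following auxiliary game. Each picks a schedule with $\sum_tx_{jt}=T\beta_j$, and its entries are permuted uniformly at random, independently across producers. This game has a mixed Nash equilibrium \cite{Glicksberg}. We claim that the resulting random schedules form an equilibrium of the schedule game.

For each $j$, the law of $x_{-j}$ is invariant under permutations of the periods. Permuting its own schedule therefore leaves the payoff of $j$ unchanged. Leaving allowances unused cannot raise it. So no $j$ with $b_j\le b_k$ has a profitable deviation.

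Now let $b_j\ge b_k$. At the price $b_j$, each rival of $j$ either has a flat schedule or offers its whole capacity. Hence
\begin{equation}\label{eq:rconst}
r_{jt}=r_j^0\quad\text{for all $t$, whenever } b_j\ge b_k .
\end{equation}
If $b_j>b_k$, this value is $0$, and the payoff of $j$ is $\frac1T\sum_t\E[x_{jt}\wedge R_{jt}]$. The $R_{jt}$ have a common law, so the flat schedule is optimal by concavity. This proves the claim.

\medskip\noindent{\bf C. We bound the displacement.}
Let $\rho\in(0,1]$ be the accepted fraction of the block at price $\theta$ in the flat dispatch. In each period, \emph{mark} all blocks cheaper than $\theta$ and the first fraction $\rho$ of the block at $\theta$. Since all allowances are scheduled, the marked offers of $j$ add up to $Tq_j$ over the periods. Thus $(q_j-u_j)^+$ is at most the expected marked quantity of $j$ left unsold per period.

If $\theta>b_k$, every producer $j$ has exactly $q_j$ marked in every period. All of it is sold, by \eqref{eq:M} and \eqref{eq:theta}, and $L=0$.

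Assume now that $\theta\le b_k$. Let $X_t$ be the marked part of the covered block of $k$, and let $Y_t$ be the marked offers of its rivals. Then
\[
\sum\nolimits_tX_t\le Tq_k,\qquad\sum\nolimits_tY_t=T(1-q_k).
\]
We also have $Y_t\le1$. Indeed $Y_t\le O_{-k,t}(b_k)$, and the latter equals its value $N$ in the flat dispatch. Since $r_k^0>0$, we have $N<D(b_k)$, and Lemma \ref{lem:clear}(i) gives $N\le Q=1$.

The offers counted in $X_t+Y_t$ form an initial segment of the merit order. By \eqref{eq:M} and \eqref{eq:theta}, they sell at least $(X_t+Y_t)\wedge1$. By \eqref{eq:M} at the price $a_k$, they also sell at least $X_t$, because $X_t\le D(a_k)$. With $X_t'=X_t\wedge1$, their unsold part is therefore at most $(X'_t+Y_t-1)^+$.

If $\theta<b_k$, these are all the marked offers. If $\theta=b_k$, they include all the marked offers of the rivals of $k$. In that case $k$ loses nothing, since $q_k=r_k^0\le u_k$ by \eqref{eq:rconst}. In both cases,
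\[
L\le\frac1T\sum_t\E\,(X_t'+Y_t-1)^+=\frac1{T^2}\,\E\sum_{t,t'}(X_t'+Y_{t'}-1)^+ .
\]
The equality holds because $X'$ is independent of $Y$ and its law is invariant under permutations.

The double sum is a convex function of $(X',Y)$. This vector lies in the polytope of points of $[0,1]^{2T}$ whose coordinates add up to at most $T$, and all vertices of this polytope have coordinates in $\{0,1\}$. At a vertex with $n$ ones in $X'$ and $n'$ ones in $Y$, the double sum equals $nn'$, with $n+n'\le T$. It is therefore at most $\lfloor T^2/4\rfloor$. \qed

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

Put $\Lambda(y)=\int_y^1\lambda$, $d_j=(q_j+F_j-1)^+$ and $S=\sum_{j\le n}(1-\lambda_j)w_j$. We have $q_j\wedge(1-F_j)=q_j-d_j$ and $\sum_j\lambda_jq_j=\gamma-\Lambda(y_n)$. The lemma is thus equivalent to
\begin{equation}\label{eq:goal}
\sum_{j\le n}\lambda_jd_j+\Lambda(y_n)\le Z+S .
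\end{equation}

\noindent{\bf A. We define a potential.}
Let $\{\cdot\}$ denote the fractional part. For $y,F\in[0,1]$, set
\begin{equation}\label{eq:Phi}
\Phi(y,F)=\int_y^1\lambda(\xi)\,\mathbf 1_{\{T\xi\}<F}\,d\xi=T\int_{y-F/T}^{y}\bigl(1-\lambda(\xi)\bigr)\,d\xi .
\end{equation}
To check that the two expressions agree, note that both vanish at $y=1$. The second is Lipschitz in $y$, with derivative
\[
T\bigl(\lambda(y-F/T)-\lambda(y)\bigr)=-\lambda(y)\mathbf 1_{\{Ty\}<F}
\]
almost everywhere, and this is also the derivative of the first.

The first expression shows that $\Phi$ is non-increasing in $y$, that $\Phi(y,0)=0$ and that $\Phi(y,1)=\Lambda(y)$. Since $0\le1-\lambda\le\gamma$, the second gives
\begin{equation}\label{eq:lip}
0\le\Phi(y,F')-\Phi(y,F)\le\gamma\,(F'-F)\quad\text{for }F\le F' .
\end{equation}

\noindent{\bf B. We prove that, for every $j\le n$,}
\begin{equation}\label{eq:step}
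\Phi(y_j,F_j+w_j)+\lambda_jd_j\le\Phi(y_{j-1},F_j)+(1-\lambda_j)w_j .
\end{equation}
Suppose first that $d_j=0$. Put $y'=y_j-w_j/T$. Since $w_j\le Tq_j$, we have $y'\ge y_{j-1}$. By \eqref{eq:Phi},
\[
\Phi(y_j,F_j+w_j)=\Phi(y',F_j)+T\int_{y'}^{y_j}(1-\lambda).
\]
The first term is at most $\Phi(y_{j-1},F_j)$. The second is at most $(1-\lambda_j)w_j$, because $1-\lambda$ is non-increasing.

Suppose next that $d_j>0$. Put $\varepsilon=1-F_j-w_j\ge0$, and let $H$ be the set of $\xi$ with $\{T\xi\}\ge1-\varepsilon$. The function $\lambda$ is constant on each cell $[i/T,(i+1)/T)$, and $H$ occupies the last fraction $\varepsilon$ of each cell. Hence
\[
\int_{[y_{j-1},y_j]\cap H}\lambda\ \le\int_{[0,y_j]\cap H}\lambda\ \le\ \varepsilon\int_0^{y_j}\lambda\ \le\ \varepsilon\lambda_j .
\]
The last step holds because $\lambda$ is non-decreasing and $y_j\le1$. The first expression in \eqref{eq:Phi} now gives
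\[
\Phi(y_{j-1},F_j+w_j)-\Phi(y_j,F_j+w_j)\ge\lambda_j(q_j-\varepsilon)=\lambda_j(d_j+w_j).
\]
By \eqref{eq:lip}, $\Phi(y_{j-1},F_j+w_j)\le\Phi(y_{j-1},F_j)+w_j$, and \eqref{eq:step} follows.

\medskip\noindent{\bf C. We conclude.}
We have $F_1=z_1$ and $F_{j+1}=F_j+w_j+z_{j+1}$. Applying \eqref{eq:lip} and \eqref{eq:step} alternately, we obtain
\begin{equation}\label{eq:tele}
\Phi(y_{m-1},F_m)+\sum_{j<m}\lambda_jd_j\le\gamma Z+S\qquad\text{for }1\le m\le n+1 .
\end{equation}
If $F_{n+1}=1$, the case $m=n+1$ gives \eqref{eq:goal}.

Otherwise $Z\ge K\ge\Lambda(y_n)$, so \eqref{eq:goal} holds if all $d_j$ vanish. In the remaining case, let $m\le n$ be the last index with $d_m>0$, and put $h=1-F_m=q_m-d_m$. By \eqref{eq:lip},
\[
\Phi(y_{m-1},F_m)\ge\Lambda(y_{m-1})-\gamma h=\lambda_md_m+\Lambda(y_m)-(\gamma-\lambda_m)h .
\]
In view of \eqref{eq:tele} and $Z\ge K$, it suffices to show that
\[
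(\gamma-\lambda_m)h\le\Lambda(y_m)-\Lambda(y_n)+(1-\gamma)K .
\]
This is clear if $\lambda_m\ge\gamma$. If $\lambda_m<\gamma$, then $\lambda<\gamma$ on $[0,y_{m-1})$. Using $h\le q_m$, $\int_0^1\lambda=\gamma$ and $\lambda\le1$, we get
\[
(\gamma-\lambda_m)h\le\int_0^{y_m}(\gamma-\lambda)=\int_{y_m}^1(\lambda-\gamma)\le\int_{y_m}^{y_n}\lambda+(1-\gamma)K ,
\]
as required. \qed

\subsection{Proof of Proposition \ref{prop:var}(i)}\label{app:var}

Fix a period $t$ and schedules $x$. Let $Q_t$ be the volume traded under $x^0$, and let $v_t$ be the total sale of covered blocks under $x$. We first show that
\begin{equation}\label{eq:half}
\sum_j\bigl(\varphi_{jt}(x^0)\wedge\varphi_{jt}(x_j^0,x_{-j})\bigr)\ \ge\ Q_t-v_t .
\end{equation}

We may assume $v_t<Q_t$. Take the initial segment of size $Q_t-v_t$ of the merit order under $x^0$. Let $\sigma_j$ be the part of it that belongs to $j$, and let $p$ be its highest price. The segment is sold under $x^0$, so $\sigma_j\le\varphi_{jt}(x^0)$ and $D_t(p)\ge Q_t$. Moreover
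\[
\sigma_i=\kappa_i\ \text{ whenever }b_i<p,\qquad\sum_{i:\,b_i<p}\kappa_i<Q_t-v_t .
\]

Under $x$, every covered block with price $a_i\le p$ is sold in full. Otherwise the volume would be at least $D_t(a_i)\ge Q_t$. But it would consist of $v_t$ and of penalized blocks cheaper than $p$, and so would be less than $Q_t$.

Now let $\sigma_j>0$, and let $p_j\le p$ be the highest price of $j$ in the segment. Under $x$, a rival $i$ with $b_i<p_j$ offers $\sigma_i$ at the price $p_j$. The other rivals offer only covered blocks at that price, of total size at most $v_t$. Therefore
\[
O_{-j,t}(p_j)\le(Q_t-v_t-\sigma_j)+v_t\le D_t(p_j)-\sigma_j .
\]
Lemma \ref{lem:clear}(ii) gives $\varphi_{jt}(x^0_j,x_{-j})\ge\sigma_j$, which proves \eqref{eq:half}.

Finally, consider an equilibrium and put $m_j=q_j\wedge u_j$. No producer gains by deviating to $x_j^0$, so \eqref{eq:half} gives $\sum_jm_j\ge Q-\Eb v_t$. The average covered sale of $j$ is at most $u_j$, and it is at most $\beta_j\le q_j$. Hence $\sum_jm_j\ge\Eb v_t$. Adding the two inequalities gives $\sum_jm_j\ge Q/2$, that is, $L\le1/2$. \qed

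\end{document}
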